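\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\tran{^\top}
\def\eps{\varepsilon}
\def\slack{\mathcal{E}}
\def\hist{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{How Can an Evaluator Learn to Induce the Right Effort\\ from Unknown Agents?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An evaluation rule shapes how the people it scores spend their effort, and
designing a good one seems to require knowing a great deal about them. We show
that no model of their options or costs is needed. Suppose that the effect of
effort on a true outcome is some unknown linear function of its effect on $n$
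observed features. Then randomly perturbed linear rules, computed in polynomial
time, come within $\tilde O(n^{3/2}\sqrt T)$ of the first-best total welfare of
any sequence of $T$ agents. Each agent may have its own hidden actions, costs and
confounding background, and the features may be noisy. Up to logarithmic factors,
no mechanisms of any kind achieve a better worst-case rate. For effort graphs
with unrestricted costs, the hypothesis is necessary even for an evaluator who
knows the graph and the population. We also show that an evaluator confined to
monotone rules can need exponentially many rounds.
\end{abstract}

\section{Introduction}

A teacher who announces a grading scheme is telling students how to spend their
time. Some of the ways to raise a grade produce learning and others do not, and
the teacher sees only the graded work. Employers, lenders and platforms are in
the same position. They score {\em features}, and they care about the {\em
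effort} behind those features.

Kleinberg and Raghavan~\cite{KR} posed this as a design problem. An {\em agent}
divides effort among actions, an {\em effort graph} converts effort into
features, and an {\em evaluator} chooses how to score the features. For one agent
with a known graph, they proved that the only obstacle to inducing an effort
profile is a cheaper substitute for it, and that a linear rule works whenever any
monotone rule does. They left open what happens when agents differ from one
another, when the evaluator has to learn their costs, when they optimize
imperfectly, and when the rule must output a binary decision.

\paragraph*{Incentivizing agents one does not know.}
A real evaluator meets these difficulties together. Each student has different
options and talents, and none of them are visible. The teacher also does not know
which features reflect learning. Past records will not settle that question,
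because a student's background affects both the features and the eventual
outcome. Miller, Milli and Hardt~\cite{MMH} showed that finding good incentives
contains a problem of causal inference.

The usual response is to model the agents, estimate the causal structure, and
then design a rule. Harris et al.~\cite{Harris} observed that the evaluator's own
rules can serve as instrumental variables for the estimation step. Their analysis
takes costs to be quadratic, and its error bound deteriorates when there is a
direction in which agents respond weakly. Agents with a budget of effort are far
from this picture. Such an agent may ignore a wide range of changes to the rule,
and then abruptly move all of its effort to an action that the evaluator has
never seen used. The causal structure may not be identifiable at all.

\paragraph*{The present work: Learning evaluation rules.}
We show that the evaluator can do without both the model of the agents and the
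identification. Agents arrive one at a time. The evaluator posts a rule, and then
sees noisy features and a noisy outcome. Our benchmark is the {\em first best}:
the welfare obtained by a planner who knows everything about each agent and
dictates its effort.

We make one substantive assumption, which is that the effect of effort on the
expected outcome is a fixed, unknown linear function of its effect on the
expected features. For an effort graph with linear conversion, this says that two
effort profiles with the same features have the same value. When it fails, there
is a population on which no evaluator approaches the first best. When it holds, a
simple evaluator that uses only linear rules approaches the first best on every
sequence of agents. The guarantee does not depend on how many actions or types of
agents there are, or on how strongly they respond. It degrades gradually when the
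assumption or the agents' rationality holds only approximately.

The reason is that the loss from a random rule and the information it produces
are governed by a single matrix, which records how features move with the rule.
Revealed preference makes this matrix positive semidefinite for every agent, so
that the information from different agents never cancels. Convexity of the
agent's utility bounds the loss by the trace of the same matrix. An agent who
teaches the evaluator little therefore also costs it little.

We then prove a matching lower bound for arbitrary mechanisms. Nonlinear rules
are known to be more powerful than linear ones for heterogeneous
agents~\cite{Alon}, but they do not improve the worst-case rate of learning.
Monotonicity is a different matter. Even when the best rule is monotone, the
evaluator may have to experiment with negative weights in order to find it in
subexponential time.

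\paragraph*{Further Related Work.}
Strategic classification~\cite{HMPW} originally treated all effort as gaming.
Alon et al.~\cite{Alon} determined the complexity of the problem of~\cite{KR} for
a known list of agents. Haghtalab et al.~\cite{HILW} and Ahmadi et al.~\cite{ABBN}
studied populations that can both game and improve, with a known relation between
features and true quality. Shavit, Edelman and Axelrod~\cite{SEA} and Bechavod et
al.~\cite{BLWZ} learn from the responses of agents whose behavior has a specified
form. The model of~\cite{SEA} lets effort affect the outcome through hidden
features, so it is incomparable with ours.

In contract design the principal also pays for the scores it awards. Learning is
then much slower: with $k$ outcomes and arbitrary agents, the regret is of order
$T^{k/(k+1)}$ up to logarithms~\cite{Zhu,ASZ}. The work closest to ours in
technique concerns instrumental variables and bandits, and we turn to it in
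Section~\ref{sec:iv}.

\paragraph{Organization of the remainder of the paper.}
Section~\ref{sec:model} gives the model and states the results.
Section~\ref{sec:upper} describes the evaluator and proves
Theorems~\ref{thm:upper} and~\ref{thm:equiv}. Section~\ref{sec:lower} proves the
matching lower bound, and Section~\ref{sec:limits} shows that two natural
strengthenings of the main result are false.

\section{Model and Overview of Results}\label{sec:model}

\subsection{A Formal Model of Repeated Evaluation}

An {\em agent} has a compact set $X$ of effort profiles and a cost $c:X\to\R$. A
profile $x$ produces a random pair $(F,Y)$ whose law depends only on the agent and
on $x$. Here $F\in\R^n$ is the vector of {\em features}, and $Y\in\R$ is the {\em
outcome} that the evaluator cares about. We normalize so that $\|F\|\le1$ and
$|Y|\le1$. We write $\bar F(x)$ and $\bar Y(x)$ for the means, and assume that
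$c$, $\bar F$ and $\bar Y$ are continuous. No convexity is assumed.

A {\em mechanism} is a function $M:\R^n\to\R$. It cannot use the outcome, which is
revealed only after the agent has been scored. A {\em best response} maximizes
$\E[M(F)\mid x]-c(x)$. The agent's rule for responding, including how it breaks
ties, is part of its description; this rule is measurable and may be randomized.
A mechanism is {\em linear} if $M(F)=\beta\cdot F$ for some $\beta\in\R^n$, and
{\em monotone} if it is nondecreasing in every feature. Unlike~\cite{KR}, we allow
a linear mechanism to have negative weights. The agent of~\cite{KR} is the special
case in which $X=\{x\ge0:\sum_jx_j\le B\}$, $c=0$, and
$F_i=f_i(\sum_j\alpha_{ji}x_j)$.

There are $T\ge3$ rounds, and round $t$ proceeds as follows.
\begin{enumerate}[itemsep=0ex,topsep=2pt]
\item A new agent is chosen, in a way that may depend on all earlier rounds.
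\item The evaluator, who does not see the agent, draws a mechanism $M_t$ using
fresh private randomness, and posts it.
\item The agent responds with a profile $x_t$. The evaluator sees only the
resulting pair $(F_t,Y_t)$.
\end{enumerate}
The {\em welfare} of a profile is $W_t(x)=\bar Y_t(x)-c_t(x)$. For an agent with a
budget and no cost, this is just the expected outcome. The {\em regret} is
\[
\sum_{t=1}^T\Big(\max_{x\in X_t}W_t(x)-W_t(x_t)\Big).
\]
Since the maximum is taken separately for each agent, this is at least the regret
against any fixed mechanism.

\begin{definition}\label{def:slack}
An agent has {\em slack $\eps\ge0$ relative to $\theta\in\R^n$} if
\begin{enumerate}[itemsep=0ex,topsep=2pt]
\item there is a number $y$ such that $|\bar Y(x)-y-\theta\cdot\bar F(x)|\le\eps$
for all $x\in X$, and
\item under every linear mechanism, the utility of its response is within $\eps$
of the best possible.
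\end{enumerate}
\end{definition}
The offset $y$ belongs to the agent. It may be related in any way to the agent's
features, options and costs, so that regressing $Y$ on $F$ need not recover
$\theta$.

To see what the first condition means, it helps to specialize to effort graphs.

\begin{definition}
A {\em valued effort graph} $G=(\alpha,w)$ consists of a matrix
$\alpha\in\R^{m\times n}$ and a vector $w\in\R^m$. An agent {\em uses} $G$ if
$X\subseteq\R^m_{\ge0}$ and, for some baselines $F^0$ and $Y^0$,
\[
\bar F(x)=F^0+\alpha\tran x,\qquad \bar Y(x)=Y^0+w\cdot x .
\]
A {\em gaming substitution} is a pair $x,x'\ge0$ with
$\alpha\tran x=\alpha\tran x'$ and $w\cdot x>w\cdot x'$.
\end{definition}
Agents that use the same graph can have different actions available, as well as
different efficiencies, costs, baselines and noise. The number of actions $m$ will
not appear in our upper bounds, so $G$ can list every action of every agent.

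\subsection{Returning to the classroom example}

In the example of~\cite{KR}, a student can cheat on a test, study, or copy
homework. A unit of effort adds $(3,0)$, $(2,2)$ or $(0,3)$ respectively to the
test and homework scores. If only studying has value, then the profiles $(0,3,0)$
and $(2,0,2)$ form a gaming substitution. It is harmless for the student
in~\cite{KR}, who would need four units of effort to imitate three. It becomes
harmful once the class may contain students who cheat more efficiently.

Now suppose there is a third piece of graded work, and that the three actions have
linearly independent effects on the three scores. This is the generic situation
when features are at least as numerous as actions. Every substitution disappears,
and some combination $\theta$ of the scores measures exactly the value of a
student's effort. The students can still game other combinations, and the teacher
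does not know which one is right. The problem is to find it, or to do as well
without finding it.

\subsection{Stating the main results}

Our main result is the following. Logarithms are natural, and $O(\cdot)$ hides
only absolute constants.

\begin{theorem}\label{thm:upper}
There is an evaluator that is given only $n$, $T$ and a number $\slack\ge0$, posts
only linear mechanisms, and has the following guarantee. If $\|\theta\|\le1$ and
the agents have slacks $\eps_t$ relative to $\theta$ with
$\sum_t\eps_t\le\slack$, then its expected regret is
\[
O\big(n^{3/2}\sqrt T\,\log^{3/2}T+n\,\slack\log T\big).
\]
In each round it solves one linear system and takes one square root of an
$n\times n$ matrix.
\end{theorem}

For effort graphs, this gives a dichotomy. Either full knowledge is not enough, or
essentially no knowledge is needed.

\begin{theorem}\label{thm:equiv}
For a valued effort graph $G$ and best-responding agents that use it, the
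following are equivalent:
\begin{enumerate}[itemsep=0ex,topsep=2pt]
\item $G$ has no gaming substitution.
\item For every distribution over agents, some evaluator has expected regret
$o(T)$ on independent draws. It may know $G$ and the distribution, and may post
arbitrary mechanisms.
\item For some $S\ge1$, an evaluator that is given only $n$, $T$ and $S$ and posts
only linear mechanisms has expected regret $O(Sn^{3/2}\sqrt T\log^{3/2}T)$ on
every sequence of agents.
\end{enumerate}
\end{theorem}

The evaluator in the third statement is that of Theorem~\ref{thm:upper}, rescaled
by a bound $S$ on $\|\theta\|$. Its rate is optimal in both $n$ and $T$, up to
logarithmic factors.

\begin{theorem}\label{thm:lower}
Let $n^5\le T\le e^{n/100}$. For every evaluator, with no restriction on its
mechanisms or running time, there are a unit vector $\theta$ and a rule for
choosing agents of slack $0$ under which its expected regret is at least
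\[
\frac1{128}\,n^{3/2}\sqrt{T/\log T}.
\]
The agents have budgets and no costs, and they all use one valued effort graph.
\end{theorem}

The agents in this construction are chosen as a function of earlier rounds, as the
model allows. We do not determine the optimal power of $n$ for agents drawn from a
fixed distribution.

\paragraph*{Two limits on learning.}
One might hope to use only monotone mechanisms when $\theta\ge0$. One might also
hope to weaken the first condition of Definition~\ref{def:slack}, and assume only
that some linear mechanism induces the right effort. Neither is possible.

\begin{theorem}\label{thm:limits}
\leavevmode
\begin{enumerate}[itemsep=0ex,topsep=2pt]
\item Let $n$ be even and $T\le\frac12e^{n/100}$. For every evaluator that posts
only monotone mechanisms, there is one agent with $n/2+1$ actions such that the
expected regret on $T$ copies of it is at least $T/(400n)$. The agent has slack
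$0$ relative to some $\theta\ge0$ with $\|\theta\|\le1$.
\item Let $n^5\le T\le e^{n/100}$. For every evaluator, there is a distribution
over best-responding agents with no costs and $Y\in[0,1]$ on which its expected
average outcome is at most $1/100$, while one linear mechanism has expected
outcome at least $1-e^{-n/2}$.
\end{enumerate}
\end{theorem}

\subsection{Instrumental Variables and Linear Bandits}\label{sec:iv}

That a known performance measure induces efficient effort when it is congruent
with the principal's objective is a classical point in multitask
agency~\cite{HM,FX}. The first condition of Definition~\ref{def:slack} asks that
such a measure exist. In econometric terms it is an exclusion restriction, and
with $\eps=0$ it is the outcome model of Harris et al.~\cite{Harris}.

The idea of using the posted rule as an instrument is also theirs. Their bound on
the error in $\theta$ is inversely proportional to the smallest singular value of
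a first-stage matrix. Later work treats online regression with
instruments~\cite{DB} and nonparametric models~\cite{YYF,Hu}. In particular, Hu et
al.~\cite{Hu} learn a near-optimal policy for types drawn from a fixed
distribution, by optimistic planning over a model class with auxiliary classes of
test functions. To our knowledge, no earlier result gives sublinear regret with no
model of the responses, no fixed distribution of types, and no condition on the
strength of the instrument.

Our problem also resembles a linear bandit in which someone else chooses the arm.
Semiparametric bandits~\cite{KWS} allow arbitrary offsets like our $y$. There the
learner sees all the arms, and removes the offset by centering their features.
Our evaluator sees one noisy feature vector from a set that it never meets again,
so it has nothing to center with. From Thompson sampling we borrow Gaussian
perturbations, and the argument that they are optimistic with constant
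probability~\cite{AG,AL}. Letting the covariance of a Gaussian follow estimated
curvature appears in bandit convex optimization~\cite{LG}. The new step is to use
revealed preference to tie the regret to the first stage of the instrument.

The rate $n^{3/2}\sqrt T$ is familiar from Thompson sampling~\cite{AG,HB}. In an
ordinary linear bandit, other algorithms improve it to
$\tilde O(n\sqrt T)$~\cite{APS,Gopalan}. Theorem~\ref{thm:lower} says that here
none can. Its proof draws on two known ideas: a long direction of a convex body
can be hidden from linear queries~\cite{Brieden}, and a good arm can be aligned
with a learner's estimation error~\cite{HB}. We use a symmetry argument to hide an
action from all mechanisms, and a transportation inequality to align it with the
error of all evaluators.

\section{Learning to Incentivize Effort}\label{sec:upper}

We write $\sym A=(A+A\tran)/2$ and $\|v\|_A=\sqrt{v\tran Av}$. For matrices,
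$\|\cdot\|$ is the operator norm and $\|\cdot\|_{\mathrm F}$ is the Frobenius
norm.

\paragraph*{The special case of a single round.}
Suppose first that there is one feature, and that the evaluator draws its weight
at random from an interval around $\theta$. A larger weight can only raise the
expected feature of a best response. If the feature varies a lot over the
interval, the round is a useful experiment. If it hardly varies, the agent is
already doing nearly what it would do under $\theta$. The next two lemmas make
this precise in any dimension.

Fix an agent with slack $\eps$ relative to $\theta$, a vector $\mu$, and a positive
definite matrix $\Lambda$. Draw $\xi\sim N(0,I)$, post
$\beta=\mu+\Lambda^{-1/2}\xi$, and let $z=\Lambda^{1/2}\xi$ be the {\em
instrument}. Let $x$ be the response, and define
\begin{equation}\label{eq:HPb}
H=\E[zF\tran],\qquad P=\sym H+\eps\Lambda,\qquad b=\E[z(Y-\theta\cdot F)].
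\end{equation}
We also write $u(x;\gamma)=\gamma\cdot\bar F(x)-c(x)$ and
$U(\gamma)=\max_xu(x;\gamma)$. By Definition~\ref{def:slack}, the regret of the
round is at most
\begin{equation}\label{eq:round}
U(\theta)-u(x;\theta)+2\eps .
\end{equation}

\begin{lemma}\label{lem:psd}
We have $P\succeq0$, $\|\Lambda^{-1/2}H\|\le1$, and $\|\Lambda^{-1/2}b\|\le\eps$.
\end{lemma}
\begin{proof}
Fix a unit vector $v$, and let $\xi'=\xi-2(v\cdot\xi)v$ be the reflection of $\xi$.
Let $\beta'$ be the corresponding mechanism and $x'$ the response to it. Adding
$u(x;\beta)\ge u(x';\beta)-\eps$ to $u(x';\beta')\ge u(x;\beta')-\eps$ gives
\[
2(v\cdot\xi)\,\big(\bar F(x)-\bar F(x')\big)\tran\Lambda^{-1/2}v
=(\beta-\beta')\cdot\big(\bar F(x)-\bar F(x')\big)\ge-2\eps .
\]
The pairs $(\xi,x)$ and $(\xi',x')$ have the same law, and $v\cdot\xi'=-v\cdot\xi$.
Taking expectations therefore gives
$4v\tran\Lambda^{-1/2}H\Lambda^{-1/2}v\ge-2\eps$. Hence $P\succeq0$.

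For unit vectors $v$ and $v'$, we have
$v\tran\Lambda^{-1/2}Hv'=\E[(v\cdot\xi)(v'\cdot F)]\le1$. Finally, since $\E\xi=0$,
\[
v\tran\Lambda^{-1/2}b
=\E\big[(v\cdot\xi)\big(\bar Y(x)-y-\theta\cdot\bar F(x)\big)\big]\le\eps.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:trace}
If $\|\theta-\mu\|_\Lambda\le3/2$, then the expected regret of the round is at
most $15\tr(\Lambda^{-1}P)+2\eps$.
\end{lemma}
\begin{proof}
For fixed $\gamma$, let $g(\gamma)=U(\gamma)-\E\,u(x;\gamma)$, where $x$ is still
the response to the random $\beta$. The function $g$ is nonnegative. It is convex,
because $U$ is convex and the second term is affine. By~\eqref{eq:round}, the
expected regret is at most $g(\theta)+2\eps$.

Let $\beta'$ be an independent copy of $\beta$. Since $\E\beta'=\mu$ and
$U(\beta)\le u(x;\beta)+\eps$,
\[
\E\,g(\beta')=\E\,U(\beta)-\E\,u(x;\mu)
\le\eps+\E[(\beta-\mu)\cdot F]=\eps+\tr(\Lambda^{-1}H)\le\tr(\Lambda^{-1}P).
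\]
By taking a subgradient at $\theta$, we see that $g\ge g(\theta)$ on a closed
halfspace containing $\theta$. As $\|\theta-\mu\|_\Lambda\le3/2$, the point
$\beta'$ lies in this halfspace with probability at least
$\Pr[N(0,1)\ge3/2]>1/15$. Thus $g(\theta)\le15\,\E\,g(\beta')$.
\end{proof}

\paragraph*{The general case.}
The evaluator centers its mechanism at a regularized instrumental-variables
estimate of $\theta$. It perturbs less in the directions in which agents have been
seen to respond. Set
\[
\eta=\frac1{128\sqrt{nT\log T}+9\slack}.
\]
In round $t$, the evaluator does the following.
\begin{enumerate}[itemsep=0ex,topsep=2pt]
\item It computes
\[
A_t=I+\eta\sum_{s<t}z_sF_s\tran,\qquad \Lambda_t=\sym A_t,\qquad
\mu_t=\eta A_t^{-1}\sum_{s<t}z_sY_s .
\]
\item It draws $\xi_t\sim N(0,I)$, posts $\beta_t=\mu_t+\Lambda_t^{-1/2}\xi_t$, and
records $z_t=\Lambda_t^{1/2}\xi_t$.
\end{enumerate}
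As a safeguard, the first step checks that $\Lambda_t\succeq\frac34I$, which makes
$A_t$ invertible, and then that $\|\mu_t\|\le3$. If a check fails, the evaluator
{\em halts} and posts $\beta=0$ from then on.

Let $\E_t$ denote expectation given the earlier rounds and the agent of round $t$.
Define $H_t$, $P_t$ and $b_t$ by~\eqref{eq:HPb}, using $\E_t$, $\mu_t$, $\Lambda_t$
and $\eps_t$. Let $e_t=Y_t-\theta\cdot F_t$, so that $|e_t|\le2$. We compare
$\Lambda_t$ with
\[
L_t=I+\eta\sum_{s<t}P_s .
\]
By Lemma~\ref{lem:psd}, $I\preceq L_t\preceq L_{t+1}$. The sampling error is
collected in
\[
N_t=\eta\sum_{s<t}(z_sF_s\tran-H_s),\qquad
\nu_t=\eta\sum_{s<t}(z_se_s-b_s),\qquad
\Psi_t=\big\|L_t^{-1/2}[N_t,\ \nu_t]\big\|_{\mathrm F},
\]
where $[N_t,\ \nu_t]$ is an $n\times(n+1)$ matrix. Let $\tau$ be the first $t\le T$
with $\Psi_t>1/8$, and let $\tau=T+1$ if there is none. The next lemma shows in
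particular that the evaluator does not halt before $\tau$, so these quantities are
defined for all $t\le\tau$.

\begin{lemma}\label{lem:invariant}
In every round $t<\tau$, the evaluator does not halt, and
\[
\tfrac34L_t\preceq\Lambda_t\preceq\tfrac98L_t,\qquad
\|\theta-\mu_t\|_{\Lambda_t}\le\tfrac32 .
\]
\end{lemma}
\begin{proof}
We use induction on $t$. From the definitions,
\[
\Lambda_t=L_t+\sym N_t-\eta\sum_{s<t}\eps_s\Lambda_s .
\]
Every $v$ satisfies
$|v\tran N_tv|\le\|v\|_{L_t}\Psi_t\|v\|\le\frac18\|v\|_{L_t}^2$. For $s<t$, the
inductive hypothesis gives $0\preceq\Lambda_s\preceq\frac98L_t$. Since
$\eta\slack\le1/9$, the subtracted term lies between $0$ and $\frac18L_t$. This
proves the bounds on $\Lambda_t$, and in particular $\Lambda_t\succeq\frac34I$.

Let $\Delta=\mu_t-\theta$. Substituting $Y_s=\theta\cdot F_s+e_s$ gives
\[
A_t\Delta=\nu_t+\eta\sum_{s<t}b_s-\theta .
\]
By Lemma~\ref{lem:psd}, $\|L_t^{-1/2}b_s\|\le\sqrt{9/8}\,\eps_s$. Hence
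$\|L_t^{-1/2}A_t\Delta\|\le\frac18+\frac19\sqrt{9/8}+1<\frac54$, and
\[
\|\Delta\|_{\Lambda_t}^2=\Delta\tran A_t\Delta\le\tfrac54\|\Delta\|_{L_t}
\le\tfrac54\sqrt{\tfrac43}\,\|\Delta\|_{\Lambda_t}.
\]
Thus $\|\Delta\|_{\Lambda_t}\le3/2$. It follows that
$\|\mu_t\|\le1+\frac32\sqrt{4/3}<3$, so both checks pass.
\end{proof}

Next we show that the sampling error stays small. The instruments grow over time,
but $L_t$ grows with them, and an increase in $L_t$ can only reduce $\Psi_t$.

\begin{lemma}\label{lem:tau}
$\Pr[\tau\le T]\le2/T$.
\end{lemma}
\begin{proof}
For $t<\tau$, let $Z_t=L_t^{-1/2}[N_t,\ \nu_t]$ and
$D_t=\eta L_t^{-1/2}[z_tF_t\tran-H_t,\ z_te_t-b_t]$. Then $\E_tD_t=0$. Since
$L_{t+1}\succeq L_t$, we have $\Psi_{t+1}\le\|Z_t+D_t\|_{\mathrm F}$. By
Lemma~\ref{lem:invariant},
\[
\big\|L_t^{-1/2}z_t\,[F_t\tran,\ e_t]\big\|_{\mathrm F}
\le\sqrt{9/8}\,\|\xi_t\|\cdot\sqrt5\le2.4\|\xi_t\|.
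\]
Therefore $\|D_t\|_{\mathrm F}\le2.4\,\eta\sqrt n\,Q_t$, where
$Q_t=1+\|\xi_t\|/\sqrt n$. Because $Q_t\le2+\|\xi_t\|^2/(4n)$,
\[
\E_te^{Q_t}\le e^2\Big(1-\frac1{2n}\Big)^{-n/2}\le e^2\sqrt2<11 .
\]

Let $\lambda=16\log T$ and $a=2.4\lambda\eta\sqrt n$. Our choice of $\eta$ gives
$a\le0.3\sqrt{(\log T)/T}\le1$. Hence $e^{aQ_t}-1-aQ_t\le a^2e^{Q_t}$, and
Lemma~\ref{lem:cosh} in Appendix~\ref{app:cosh} yields
\[
\E_t\cosh(\lambda\Psi_{t+1})\le(1+11a^2)\cosh(\lambda\Psi_t)
\qquad\text{when }t<\tau .
\]
Since $\Psi_1=0$, we get
$\E\cosh(\lambda\Psi_{\min(\tau,T)})\le e^{11a^2T}\le T$. On the event $\tau\le T$,
the quantity inside the expectation exceeds $\frac12e^{\lambda/8}=T^2/2$. The
lemma follows from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Whether $t<\tau$ is determined before round $t$. If it holds, then by
Lemmas~\ref{lem:trace} and~\ref{lem:invariant}, the conditional expected regret of
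round $t$ is at most $20\tr(L_t^{-1}P_t)+2\eps_t$.

For such $t$, the matrix $\eta L_t^{-1/2}P_tL_t^{-1/2}$ is positive semidefinite.
By Lemmas~\ref{lem:psd} and~\ref{lem:invariant}, its norm is at most
$\eta(\sqrt{9/8}+\frac98\eps_t)\le1$. Applying $q\le2\log(1+q)$ to each of its
eigenvalues $q\in[0,1]$, we obtain
\[
\eta\sum_{t<\tau}\tr(L_t^{-1}P_t)
\le2\sum_{t<\tau}\log\frac{\det L_{t+1}}{\det L_t}=2\log\det L_\tau .
\]
Let $\ell=\|L_\tau\|\ge1$. For $t<\tau$ we have $\|\Lambda_t\|\le9\ell/8$ and
$\|H_t\|\le\|\Lambda_t\|^{1/2}$, so
\[
\ell\le1+\eta T\sqrt{9\ell/8}+\ell/8 .
\]
As $\eta\le1/128$, this gives $\sqrt\ell\le\frac87(1+T/100)\le T$. Hence
$\log\det L_\tau\le2n\log T$.

It remains to consider the rounds $t\ge\tau$. Both $U$ and $u(x;\cdot)$ are
$1$-Lipschitz, so~\eqref{eq:round} is at most $2\|\theta-\beta_t\|+3\eps_t$. By the
safeguard, $\E_t\|\theta-\beta_t\|\le4+\sqrt{4n/3}$. The conditional expected
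regret of any round is thus at most $11\sqrt n+3\eps_t$. Using
Lemma~\ref{lem:tau}, the total expected regret is at most
\[
\frac{80\,n\log T}{\eta}+3\slack+22\sqrt n .
\]
Substituting the value of $\eta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Suppose that $G$ has no gaming substitution. Every vector in the kernel of
$\alpha\tran$ is a difference of two nonnegative vectors, so $w$ is orthogonal to
this kernel. Hence $w=\alpha\theta$ for some $\theta$, and every best-responding
agent that uses $G$ has slack $0$ relative to $\theta$. Take
$S\ge\max(1,\|\theta\|)$. Run the evaluator above with $\slack=0$ on the outcomes
$Y_t/S$, and post $S\beta_t$. This amounts to dividing all outcomes and costs by
$S$, so Theorem~\ref{thm:upper} gives the third statement. The third statement
implies the second.

Now suppose that $x,x'$ is a gaming substitution. After adding a common positive
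vector and scaling down, we may assume that both profiles are nonzero and respect
our normalization. Write $w\cdot x=v+d$ and $w\cdot x'=v-d$, with $d>0$. Consider
two noiseless agents with zero baselines, whose sets of profiles are $\{0,x\}$ and
$\{0,x'\}$. Each pays $v$ for its nonzero profile and nothing for $0$, and breaks
ties toward $0$. Under any mechanism, either both invest or neither does.
Investing has welfare $d$ for the first and $-d$ for the second. On the uniform
distribution over the two, every evaluator has expected regret $dT/2$, so the
second statement fails.
\end{proof}

\paragraph*{Some consequences.}
The theorem applies directly to several variants of the problem. For simplicity,
take $\slack=0$.
\begin{itemize}[itemsep=0ex,topsep=2pt]
\item {\em Binary decisions.} Suppose the agents have budgets and no costs. Given
$\beta\ne0$, accept an agent when $\beta\cdot F$ exceeds a cutoff drawn afterward,
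uniformly from $[-\|\beta\|,\|\beta\|]$. The probability of acceptance is an
increasing affine function of $\beta\cdot F$, so the best responses are unchanged.
The guarantee therefore holds for linear classifiers with a random cutoff.
\item {\em Cohorts.} A group facing one linear mechanism behaves like a single
agent whose features, outcome and cost are the group averages. A round can thus be
a whole class, and the evaluator needs only its averages.
\item {\em Nonlinear outcomes.} We may replace $F$ by any known transformation
$\phi(F)\in\R^d$ with $\|\phi(F)\|\le1$. If the agents have slack $0$ with respect
to these derived features, the theorem holds with $d$ in place of $n$.
\end{itemize}

\section{The Power of Other Mechanisms}\label{sec:lower}

A nonlinear mechanism can reward unusual feature vectors, and so might lead agents
to reveal actions that linear mechanisms miss. In this section we prove
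Theorem~\ref{thm:lower}, which says that this does not help in the worst case. We
give each agent one valuable action and many random ones, and arrange that the
valuable action also looks random to the evaluator.

\paragraph*{A family of agents.}
Set
\[
m=100(n+1)T,\qquad r=\frac1{16}\sqrt{\frac{n^3}{T\log T}} .
\]
The hypotheses $T\ge3$ and $n^5\le T\le e^{n/100}$ imply that $n>100$, that
$rn\le1/16$, and that $\log(2m)\le2\log T\le n/50$.

An agent has actions $a_0,a_1,\dots,a_m\in\{-1,1\}^n$ and no costs. It divides
exactly one unit of effort among them, and we write $\delta=\sum_jx_ja_j$. The
features are $n$ test questions. Independently for each $i$, the feature $F_i$
equals $1/\sqrt n$ with probability $(1+r\delta_i)/2$, and equals $0$ otherwise.
There is a hidden uniformly random $\sigma\in\{-1,1\}^n$. Given the effort, the
outcome $Y\in\{-1,1\}$ is independent of $F$ and has mean
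$\frac r{2n}\,\sigma\cdot\delta$.

The expected score under any mechanism is a polynomial in $\delta$. The agent
chooses the lexicographically largest maximizer $\delta$ in the convex hull of its
actions. Among the profiles $(x_0,\dots,x_m)$ that produce this point, it takes the
lexicographically smallest. Such an agent has slack $0$ relative to
$\theta=\sigma/\sqrt n$. All these agents use the graph that has a row
$\frac r{2\sqrt n}(\mathbf1+a)\ge0$ for each $a\in\{-1,1\}^n$, with
$w=\alpha\theta$.

In each round, the {\em decoys} $a_1,\dots,a_m$ are drawn afresh, independently and
uniformly. We will choose $a_0$ below.

\begin{lemma}\label{lem:hide}
Fix a mechanism. If $a_0$ is uniform and independent of the decoys, then deleting
$a_0$ changes the agent's choice of $\delta$ with probability at most $1/(100T)$.
\end{lemma}
\begin{proof}
By Carath\'eodory's theorem, the chosen point lies in the convex hull of at most
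$n+1$ of the actions. Deleting any other action leaves the choice unchanged. So at
most $n+1$ actions have the property that their deletion changes the choice. The
$m+1$ actions are exchangeable, and hence $a_0$ has this property with probability
at most $(n+1)/(m+1)$.
\end{proof}

\paragraph*{Running the evaluator on the decoys.}
Fix an evaluator, and let $R$ denote all of its randomness. In the {\em decoy
run}, the agents have only their decoys. Let $\delta_t$ be the choice in round $t$
of this run, let $\hist_t=(M_s,F_s,Y_s)_{s<t}$, and let
$\bar\delta_t=\E[\delta_t\mid M_t,F_t]$. Given $M_t$, the pair $(\delta_t,F_t)$ is
independent of $(\sigma,R,\hist_t)$. Given $\sigma$, $R$, $\hist_t$ and $F_t$, the
outcome $Y_t$ therefore has mean $\frac r{2n}\,\sigma\cdot\bar\delta_t$. It follows
that the posterior of $\sigma$ given $(R,\hist_t)$ is
\begin{equation}\label{eq:post}
\pi_t(\sigma)\ \propto\ \prod_{s<t}\Big(1+\frac r{2n}\,Y_s\,\sigma\cdot\bar\delta_s\Big),
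\end{equation}
which is a function of $\hist_t$ alone.

\begin{lemma}\label{lem:info}
In the decoy run, the mutual information $I(\sigma;R,\hist_{T+1})$ is at most
$n/8$.
\end{lemma}
\begin{proof}
We first show that $\bar\delta_t$ is short. Whatever $\delta$ is, each of the $2^n$
feature vectors has probability $2^{-n}\prod_i(1\pm r\delta_i)$. This lies between
$2^{-n}/2$ and $2\cdot2^{-n}$. Conditioning on $F_t$ thus multiplies probabilities
by at most $4$. For every unit vector $v$ and every value of $(M_t,F_t)$,
\[
v\cdot\bar\delta_t\le4\,\E\big[|v\cdot\delta_t|\ \big|\ M_t\big]
\le4\,\E\max_{1\le j\le m}|v\cdot a_j|\le4\sqrt{2\log(2m)} .
\]
The last step is the standard bound on a maximum of subgaussian variables. Hence
$\|\bar\delta_t\|^2\le64\log T$.

Write $\mathcal O=(R,\hist_{T+1})$, and let $\mathbb P_\sigma$ be its law given
$\sigma$. Let $\mathbb P_\sigma^i$ be its law when $\sigma_i$ is replaced by $0$ in
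the mean of the outcomes. This law does not depend on $\sigma_i$. Since the
coordinates of $\sigma$ are independent,
\[
I(\sigma;\mathcal O)\le\sum_iI(\sigma_i;\mathcal O\mid\sigma_{-i})
\le\sum_i\E\,\KL(\mathbb P_\sigma\,\|\,\mathbb P^i_\sigma).
\]
The two laws differ only in the conditional distributions of the outcomes. For
$\pm1$ variables with means $p$ and $q$, where $|q|\le1/2$, the divergence is at
most $(p-q)^2/(1-q^2)\le2(p-q)^2$. By the chain rule,
\[
I(\sigma;\mathcal O)\le\sum_{t=1}^T\sum_{i=1}^n\frac{r^2}{2n^2}\,\E\,\bar\delta_{t,i}^2
\le\frac{32\,r^2T\log T}{n^2}=\frac n8 .\qedhere
\]
\end{proof}

\paragraph*{Planting a valuable action.}
We use Marton's transportation inequality~\cite{Marton}. It states that any
distribution $\pi$ on $\{-1,1\}^n$ can be coupled with the uniform distribution
$\pi^0$ so that the expected Hamming distance is at most
$\sqrt{n\KL(\pi\|\pi^0)/2}$.

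In round $t$, compute $\pi_t$ from the history by~\eqref{eq:post}, and take such a
coupling of $\pi_t$ with $\pi^0$. Draw the action $a_{0,t}$ from the law of the
second coordinate given that the first equals $\sigma$. This completes the rule for
choosing agents. It uses only $\sigma$, the earlier rounds, and fresh randomness.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Generate the vectors $a_{0,t}$ alongside the decoy run, without giving them to the
agents. Conditioned on $(R,\hist_t)$, the mechanism $M_t$ is fixed and $\sigma$ has
law $\pi_t$. So $a_{0,t}$ is exactly uniform, and it is independent of the decoys
of round $t$. By Lemma~\ref{lem:hide} and a union bound, with probability at least
$0.99$ there is no round in which adding $a_{0,t}$ would change $\delta_t$. We can
couple the real run with the decoy run so that they coincide on this event.

By Lemma~\ref{lem:info}, $\E\,\KL(\pi_t\|\pi^0)=I(\sigma;R,\hist_t)\le n/8$. By
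Jensen's inequality, the expected Hamming distance between $\sigma$ and $a_{0,t}$
is at most $n/4$. Thus $\E[\sigma\cdot a_{0,t}]\ge n/2$. On the other hand,
\[
\E[\sigma\cdot\delta_t]\le\E\max_{1\le j\le m}\sigma\cdot a_j\le\sqrt{2n\log m}\le n/5 .
\]

The regret in round $t$ of the real run is nonnegative. When the runs coincide, it
is at least $\frac r{2n}\,\sigma\cdot(a_{0,t}-\delta_t)$. Since
$\sigma\cdot(a_{0,t}-\delta_t)\le2n$ always, its expectation is at least
\[
\frac r{2n}\Big(\frac n2-\frac n5-\frac{2n}{100}\Big)\ge\frac r8 .
\]
For some value of $\sigma$, the expected regret is therefore at least $rT/8$,
which is the stated bound.
\end{proof}

\section{The Limits of Learning}\label{sec:limits}

We now prove the two parts of Theorem~\ref{thm:limits}. In each, there is an
action that the evaluator almost never induces the agent to try.

\paragraph*{Monotone mechanisms.}
Suppose a course has $k$ topics with two questions on each, and only one question
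in each pair reflects understanding. Drilling a topic helps with both of its
questions. Studying helps a little with the meaningful question of every topic.
With nonnegative weights, drilling the most heavily weighted topic beats studying,
unless the weights are already well correlated with the meaningful questions.

\begin{proof}[Proof of Theorem~\ref{thm:limits}, part 1]
Let $n=2k$, and index the features by pairs $(j,\pm1)$ with $1\le j\le k$. Write
$\mathbf e_{j,\pm1}$ for the unit vectors. For a uniformly random
$\sigma\in\{-1,1\}^k$, define
\[
a_j=\mathbf e_{j,1}+\mathbf e_{j,-1}\quad(1\le j\le k),\qquad
a_0=\frac3{2k}\sum_{j=1}^k\mathbf e_{j,\sigma_j},\qquad
\theta=\frac1{\sqrt n}\sum_{j=1}^k\mathbf e_{j,\sigma_j}.
\]
The agent has budget $1$ and no costs, and takes its lexicographically smallest
best response $(x_0,\dots,x_k)$. The features are independent, and $F_i$ equals
$1/\sqrt n$ with probability $p_i$ and $0$ otherwise, where
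$p=\frac12\mathbf1+\frac1{100}\sum_{j=0}^kx_ja_j$. The outcome is
\[
Y=\theta\cdot\bar F(x)=\frac14+\frac1{100n}\Big(\frac32x_0+\sum_{j=1}^kx_j\Big).
\]
A round with $x_0=0$ has regret at least $1/(200n)$.

Fix a monotone mechanism $M$. Let $h(p)$ be the expected score, and let
$\beta=\nabla h(\frac12\mathbf1)$. The derivative $\partial_ih(p)$ is the expected
increase in $M$ from raising feature $i$, averaged over the other features. This
increase is always nonnegative. For feasible $p$ we have
$\sum_i|2p_i-1|\le0.04$. So the probability of each value of the other features
is between $0.96$ and $e^{0.04}<1.05$ times its probability at $\frac12\mathbf1$.
Therefore, coordinate by coordinate,
\[
0\le0.96\,\beta\le\nabla h(p)\le1.05\,\beta .
\]

If $\beta=0$, then the score is constant and the agent takes $x_0=0$. Otherwise,
scale $M$ so that $\max_{j\ge1}\beta\cdot a_j=1$, and let $j^*$ attain the maximum.
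If $\beta\cdot a_0<0.9$, then
$\nabla h(p)\cdot a_0<0.945<\nabla h(p)\cdot a_{j^*}$ at every feasible $p$. In
that case, moving effort from action $0$ to action $j^*$ strictly raises the
score, so every best response has $x_0=0$.

The inequality $\beta\cdot a_0\ge0.9$ says that the numbers $\beta_{j,\sigma_j}$
average at least $0.6$. For $M$ independent of $\sigma$, they are conditionally
independent, lie in $[0,1]$, and have means at most $1/2$. By Hoeffding's
inequality, this event has probability at most $e^{-k/50}=e^{-n/100}$.

Now run the evaluator against the agent with action $0$ deleted. This run is
independent of $\sigma$. With probability at least $1-Te^{-n/100}\ge1/2$, restoring
the action changes none of the responses, and so the real run has $x_0=0$
throughout. For some $\sigma$, the expected regret is at least $T/(400n)$.
\end{proof}

\paragraph*{Outcomes that the features do not determine.}
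If all gaming is equally worthless, then the outcomes of agents who game give no
hint of where the valuable action lies.

\begin{proof}[Proof of Theorem~\ref{thm:limits}, part 2]
Take the agents of Section~\ref{sec:lower}, but let $a_0=\sigma$ in every round and
let $Y=x_0$. Given $\sigma$, they are independent and identically distributed. The
linear mechanism $\beta=\sigma$ induces $x_0=1$ unless some decoy equals $\sigma$.
That has probability at most $m2^{-n}\le e^{-n/2}$.

In the decoy run all outcomes are $0$, so the run is independent of $\sigma$. By
Lemma~\ref{lem:hide} and a union bound, with probability at least $0.99$ adding
$a_0$ changes none of the points $\delta_t$. The tie-breaking rule then gives
$x_0=0$ in every round of the real run. For some $\sigma$, the expected average
outcome is at most $1/100$.
\end{proof}

\section{Conclusion}

When some linear combination of the features measures the value of effort, an
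evaluator can learn to induce the right effort without knowing which combination it
is, and without a model of the agents. Linear rules do this at the best possible
worst-case rate, up to logarithmic factors, provided that they may sometimes carry
negative weights.

Several questions remain. Our lower bound lets the agents depend on the past, and
a fixed population may admit a better dependence on $n$. Our agents are evaluated
once, whereas an agent who returns could try to mislead the evaluator. Finally,
Theorem~\ref{thm:limits} rules out a general guarantee when the features do not
determine the value of effort, but its second part uses agents with very many
actions. It would be useful to know which restrictions on a population make
learning possible when gaming substitutions exist but are expensive, as they are
in the original classroom example.

\appendix
\section{Bounding One Step of the Sampling Error}\label{app:cosh}

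The following inequality is due to Pinelis~\cite{Pinelis}, and we include its short
proof. In Lemma~\ref{lem:tau} it is applied to $v=\lambda Z_t$ and $d=\lambda D_t$,
in the space of matrices with the Frobenius norm.

\begin{lemma}\label{lem:cosh}
Let $v$ be a fixed vector in a Euclidean space, and let $d$ be a random vector with
$\E d=0$ and $\E e^{\|d\|}<\infty$. Then
\[
\E\cosh\|v+d\|\le\Big(1+\E\big[e^{\|d\|}-1-\|d\|\big]\Big)\cosh\|v\| .
\]
\end{lemma}
\begin{proof}
The function $f(v)=\cosh\|v\|$ is smooth. The eigenvalues of its Hessian are
$\cosh\|v\|$ and $\sinh\|v\|/\|v\|$, and both are at most $f(v)$. Moreover,
$f(v+sd)\le e^{s\|d\|}f(v)$ for $s\ge0$. By Taylor's theorem,
\[
f(v+d)\le f(v)+\nabla f(v)\cdot d+f(v)\int_0^1(1-s)\|d\|^2e^{s\|d\|}\,ds .
\]
The integral equals $e^{\|d\|}-1-\|d\|$, and the linear term has expectation zero.
\end{proof}

\end{document}
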